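# Nested Dual Perturbations Track Nonsmooth Strongly Convex Programs with Gaussian Right-Hand Sides at First Order in the Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex, possibly nonsmooth programs with linear constraints whose data change by at most $\sigma$ per sample. The online proximal-ADMM of Zhang, Dall'Anese and Hong avoids smoothness and rank conditions by perturbing the dual update, and so follows a biased trajectory. We show that, for small $\sigma$, the exact minimizer can be followed with expected error proportional to $\sigma$, provided that the right-hand side has an isotropic Gaussian component. The expectation counts the realizations that have a KKT point in a prescribed ball. The constant is governed by an averaged curvature of the optimal value, which is always finite. The algorithm runs $O(\log(1/\sigma))$ perturbed iterations side by side, each anchored at the multiplier of a slower one. When the smooth part of the cost is well conditioned, the bound is minimax optimal, up to an absolute constant, among algorithms that pass information over at most two hops per sample. In the same model, the single-perturbation method can have expected error of order at least $\sigma^{3/4}$ under every tuning that its analysis allows.

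## I. Introduction

Real-time control of a network often calls for following the minimizer of

$$
\text{(P1)}\qquad \min_{x,y}\ f^{(k)}(x)+g^{(k)}(y)\quad\text{s.t.}\quad A^{(k)}x+B^{(k)}y=b^{(k)}
$$

as the time index $k$ advances, with little computation between samples. The costs are strongly convex and include the indicators of any constraint sets. The guarantee one hopes for is a distance to the exact minimizer that is proportional to the change $\sigma$ in the data per sample.

Such guarantees are known under regularity conditions. Smoothness and rank conditions make ADMM converge linearly [2]. Errors linear in the drift are obtained in [3], [4] for smooth costs and a fixed constraint matrix, and [5] gives matching upper and lower bounds for smooth unconstrained problems. Metric subregularity can serve as a substitute [6], with its constant entering the bound. A single $\ell_1$ term, however, can make the multiplier jump and leave such constants unbounded along the trajectory.

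Zhang, Dall'Anese and Hong [1] remove the smoothness and rank conditions by perturbing the dual update with a parameter $\gamma$, as in [7], [8]; see also [9]. Their method follows a perturbed KKT point, whose primal drift is assumed bounded and whose bias is $O(\sqrt\gamma)$. Their Table I presents this as a trade-off between exactness and weak assumptions. Results without strong convexity, such as [10], can be applied to the dual problem, but they bound function values by fractional powers of the drift.

We ask whether the trade-off persists when $b^{(k)}$ is slightly random, as loads and demands are. This is the viewpoint of smoothed analysis [11]. Probabilistic linear rates are known for static matrix games [12] and linear programs [13] with random matrices. Random linear tilts are used in [14] to bound the mean Hessian of a convex function, and in [15] to find stationary points. A high-probability static rate does not answer our question. The relevant condition number can have infinite mean, and rare ill-conditioned instants can dominate the expected tracking error.

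The contributions are as follows. They assume strong convexity, small data drift, and a KKT point of norm at most $R$ at the time in question.

- We give an algorithm with nested dual perturbations whose expected error is $O(\sigma)$ for Gaussian $b^{(k)}$, with no logarithmic factor (Theorem 1). The constant involves an averaged curvature $\Gamma\le7\sqrt\ell R/\eta$, where $\ell$ is the number of constraints and $\eta$ is the noise level.
- For separable costs with a well-conditioned smooth part, and for $\Gamma$ above an absolute constant, we show that the minimax expected error of local algorithms has order $\sigma\min\{\Gamma,(R/\sigma)^{2/3}\}$ (Theorem 2 and Corollary 2).
- We show that the method of [1] does not attain first order in this model under its step-size conditions (Proposition 2).

**Table I. Tracking of the exact minimizer for strongly convex costs.**

| Method | Smooth cost needed | Right-hand side | Error |
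|---|---|---|---|
| [3], [4] (fixed matrix) | yes | deterministic | linear in the drift |
| One perturbation [1] | no | deterministic | drift term plus $O(\sqrt\gamma)$ |
| One perturbation, Proposition 2 | no | Gaussian | can be $\Omega(\sigma^{3/4})$ in mean |
| Nested perturbations, Theorem 1 | no | Gaussian | $O(\sigma)$ in mean |

Several ingredients are borrowed. The basic step combines the perturbation of [1] with the parallel updates of Chen and Teboulle [16]. An anchored problem is a dual proximal-point step [17]. Geometrically increasing regularization with moving centers appears in static optimization [18], and restarts are used for tracking in [5]. The proofs use the Maurey–Pisier Gaussian rotation [19], a Vitali selection, and a path-graph argument as in [20]. The new steps are the concurrent multilevel scheme with its error recursion (Lemma 3) and an integrable bound on the scale at which the dual function is flat (Lemma 4).

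Section II states the model and Section III the algorithm. Section IV gives the results, and Section V relates them to power networks. All proofs are in the Appendix.

## II. Problem Formulation

Write $v=(x,y)$, $C=[A\ \ B]$ and $F(v)=f(x)+g(y)$. We allow inequalities directly, without slack variables:

$$
\text{(P2)}\qquad \min_v\ F^{(k)}(v)\quad\text{s.t.}\quad (C^{(k)}v)_i=b_i^{(k)}\ \ (i\le\ell_0),\qquad (C^{(k)}v)_i\ge b_i^{(k)}\ \ (\ell_0<i\le\ell).
$$

The multipliers range over $\Lambda=\mathbb R^{\ell_0}\times\mathbb R_+^{\ell-\ell_0}$, and $\Pi$ is the projection onto $\Lambda$. Unmarked norms are Euclidean or spectral. We set $\operatorname{prox}_{\alpha F}(v)=\arg\min_u\{F(u)+\|u-v\|^2/(2\alpha)\}$.

**Assumption 1.** For every $k$, the function $F^{(k)}=F_0^{(k)}+F_1^{(k)}$ is $1$-strongly convex and $\|C^{(k)}\|\le1$. Here $F_0^{(k)}$ is closed, proper and convex, and $F_1^{(k)}$ is convex with an $L$-Lipschitz gradient.

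The two unit constants are obtained by rescaling the cost and the constraints.

**Assumption 2.** There are $R,\sigma>0$ such that, for all $k$, $v$ and $\alpha\in(0,1]$,

$$
\|b^{(k+1)}-b^{(k)}\|\le\sigma,\qquad \|C^{(k+1)}-C^{(k)}\|\le\sigma/R,
$$

$$
\|\nabla F_1^{(k+1)}(v)-\nabla F_1^{(k)}(v)\|\le\sigma(1+\|v\|/R),\qquad \|\operatorname{prox}_{\alpha F_0^{(k+1)}}(v)-\operatorname{prox}_{\alpha F_0^{(k)}}(v)\|\le\sigma .
$$

The last condition covers a fixed or slowly translated $F_0$, and boxes and $\ell_1$ terms with slowly varying bounds and weights. Nothing is assumed about the speed of minimizers or multipliers.

Omitting the time index, define the dual objective

$$
d(\lambda)=F^*(C^\top\lambda)-\langle b,\lambda\rangle ,
$$

and let $\Lambda^{\rm opt}$ be its set of minimizers over $\Lambda$. The KKT points of (P2) are the pairs $w^{\rm opt}=(v^{\rm opt},\lambda^{\rm opt})$ with $\lambda^{\rm opt}\in\Lambda^{\rm opt}$ and $v^{\rm opt}=\nabla F^*(C^\top\lambda^{\rm opt})$. We write

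$$
\phi(\lambda)=d(\lambda)-\min_\Lambda d,\qquad \mathcal D=\{\lambda\in\Lambda:\|\lambda\|\le3R\}.
$$

Finally, $\mathcal E_k$ is the event that (P2) has a KKT point of norm at most $R$ at time $k$. Boundedness of this kind is a standing assumption in [1]. We treat it as an event because a Gaussian right-hand side can make the problem infeasible.

## III. Online Proximal-ADMM Using Nested Perturbations

Given a scale $N$ and an anchor $a\in\mathbb R^\ell$, set

$$
\alpha=\frac1{2N-1},\qquad \beta=\frac N2,\qquad \gamma=\frac1{N^2},\qquad \hat\lambda=(1-\beta\gamma)\lambda+\beta\gamma a .
$$

One step maps $w=(v,\lambda)$ to $w^+=(v^+,\lambda^+)$ by

$$
\begin{aligned}
\tilde\lambda&=\Pi\big(\hat\lambda-\beta(Cv-b)\big),\\
v^+&=\operatorname{prox}_{\alpha F_0}\big(v-\alpha(\nabla F_1(v)-C^\top\tilde\lambda)\big),\\
\lambda^+&=\Pi\big(\hat\lambda-\beta(Cv^+-b)\big).
\end{aligned}\tag{1}
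$$

For $a=0$ and equality constraints, this is the step of [1] with the two primal blocks updated in parallel. The dual step size is large here, whereas [1] requires $\beta\le1$.

Let $N_0=\max\{2,\lceil L\rceil\}$ and $N_i=2^iN_0$. We require the drift to satisfy

$$
4\cdot10^4\,N_0^3\,\sigma\le R,\tag{2}
$$

and let $J$ be the largest integer with $4\cdot10^4N_J^3\sigma\le R$.

**Algorithm 1.** Each level $i=0,\dots,J$ stores an iterate, an anchor and a posted point, all initially zero. At time $k=1,2,\dots$:

1. Every level $i$ performs one step (1) with scale $N_i$, its own anchor, and the data of time $k$.
2. Level $J$ posts its iterate. Its anchor remains zero.
3. For $i=J-1,\dots,0$, if $16N_i$ divides $k$, level $i$ posts its iterate. It then restarts from the latest post of level $i+1$ and takes the dual part of that post as its anchor.
4. The output $v^{(k)}$ is the primal part of the latest post of level $0$.

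The algorithm performs $J+1=O(\log(R/\sigma))$ parallel steps per sample and uses only current problem data. After normalization, it needs to know only $L$ and $R/\sigma$.

For intuition, consider minimizing $\frac12v^2+|v|$ subject to $v=b$. The multiplier $b+\operatorname{sign}b$ jumps at $b=0$, and for small $b$ the dual function is almost flat on $[-1,1]$. Crossing such a region quickly calls for a large $N$. On the other hand, a level of scale $N$ has a memory of about $N$ samples, and in general drift can cost it an error of order $N^2\sigma$. In Algorithm 1, each level repairs the error of the level above unless the dual function is flat at its own scale. In that case it passes the error on without amplifying it. The output error is therefore set by the largest flat scale, which the algorithm never has to identify.

## IV. Convergence Analysis

**Assumption 3.** At the time $k$ under consideration, $F^{(k)}$ and $C^{(k)}$ are deterministic, and $b^{(k)}=\bar b+\eta\xi$ with $\bar b$ deterministic and $\eta>0$. The vector $\xi$ is standard Gaussian on $\mathbb R^\ell$. If all constraints are equalities, it may instead be standard Gaussian on the range of $C^{(k)}$.

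The second option accommodates redundant rows. Assumptions 1 and 2 are required for every realization. No independence across time is needed, so one random offset, drawn once and added to an arbitrary slowly varying right-hand side, is enough.

Define

$$
V(b)=\max_{\lambda\in\mathcal D}\big\{\langle b,\lambda\rangle-(F^{(k)})^*(C^{(k)\top}\lambda)\big\},\qquad
\Gamma_k=\frac{\mathbb E\,V(\bar b+2\eta\xi)-V(\bar b)}{\eta^2}+\frac R\eta .
$$

The function $V$ is convex and $3R$-Lipschitz, and on $\mathcal E_k$ it equals the optimal value of (P2). Thus $\Gamma_k$ measures the curvature of the optimal value averaged over the noise. A kink in $V$, which is a jump of the multiplier, contributes a finite amount.

Put

$$
\operatorname{Err}_k=\mathbb E\big[\|v^{(k)}-v^{{\rm opt},(k)}\|\,\mathbf 1_{\mathcal E_k}\big],\qquad k_0=4N_J\big(12+\log(R/\sigma)\big).
$$

The letter $c$ denotes absolute constants. Those produced by our proofs are large, and we have not optimized them.

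**Theorem 1.** *Under Assumptions 1–3 and (2), for $k\ge k_0$, Algorithm 1 satisfies*

$$
\operatorname{Err}_k\le c\,\sigma\,\min\big\{\Gamma_k+N_0^2,\ (R/\sigma)^{2/3}\big\}.
$$

Since $\|C^{(k)}\|\le1$, the same bound holds for the norm of the constraint violation.

**Corollary 1.** *Under the assumptions of Theorem 1, $\Gamma_k\le7\sqrt\ell R/\eta$. Hence*

$$
\operatorname{Err}_k\le c\,\big(N_0^2+\sqrt\ell\,R/\eta\big)\,\sigma .
$$

*Suppose in addition that $\xi$ is standard Gaussian on $\mathbb R^\ell$, and that $V\le V(\bar b)+M$ on $\bar b+[-\varrho,\varrho]^\ell$ for some $\varrho\ge2\eta\sqrt{2\log(2\ell)}$. Then*

$$
\Gamma_k\le\frac1\eta\Big(\frac{3M}{\varrho}\sqrt{\log(2\ell)}+6R\Big).
$$

For inequality constraints, the additional condition holds if the problem with right-hand side $\bar b$ has a Slater point with margin $\varrho$ and cost at most $V(\bar b)+M$.

Without randomness, the algorithm adapts to the conditioning of the current problem.

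**Proposition 1.** *Let Assumptions 1–2 and (2) hold, let $k\ge k_0$, and suppose that $\mathcal E_k$ occurs. If at time $k$ one has $\operatorname{dist}(\lambda,\Lambda^{\rm opt})^2\le K\phi(\lambda)$ on $\mathcal D$, then*

$$
\|v^{(k)}-v^{{\rm opt},(k)}\|\le c\,\sigma\min\{K+N_0^2,(R/\sigma)^{2/3}\}.
$$

*Remark.* Averaging Proposition 1 does not give Theorem 1. In the scalar example of Section III, testing $\lambda=0$ gives $K\ge1/|b|$. So $K$ has infinite mean, and truncating it loses a factor $\log(R/\sigma)$.

For the lower bound, consider costs that are separable across coordinates and matrices with a fixed sparsity pattern. Call two rows adjacent if they share a variable. An algorithm is *local* if its estimate of a variable at time $k$ depends on $b_i^{(j)}$ only when $j\le k$ and row $i$ is within $2(k-j+1)$ hops of a row containing that variable. A local algorithm may be randomized, may know the costs and matrices in advance, and may use unlimited computation and message sizes. Algorithm 1 is local.

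**Theorem 2.** *Let (2) hold with $N_0=2$, let $k\ge k_0$, and let $800\le G\le(R/\sigma)^{2/3}$. For every local algorithm there is a separable instance that satisfies Assumptions 1–3, has $L=0$, $\Gamma_k\le2G$ and $\mathbb P(\mathcal E_k)\ge0.99$, and on which*

$$
\operatorname{Err}_k\ge G\sigma/2000 .
$$

**Corollary 2.** *Let $L\le2$, $\Gamma\ge1600$ and $k\ge k_0$, and let (2) hold. Consider the separable instances with a time-invariant sparsity pattern that satisfy Assumptions 1–3, for some $\eta$, with $\Gamma_k\le\Gamma$. Over this class, the minimax value of $\operatorname{Err}_k$ for local algorithms is within absolute constant factors of*

$$
\sigma\min\{\Gamma,(R/\sigma)^{2/3}\}.
$$

The instance in Theorem 2 is quadratic. At a given averaged curvature, nonsmooth terms and changes of active set therefore cost local algorithms only a constant factor.

The last result concerns the algorithm of [1], with primal step sizes $\alpha_1,\alpha_2$.

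**Proposition 2.** *Let $m\ge1$ be an integer, $\sigma\le1/(16m)$ and $k\ge\sigma^{-1/2}$. There is an instance with two variables and one constraint that satisfies Assumptions 1–3 with $L=\eta=1$, $R=20$ and $\Gamma_k\le140$, and has the following property. Run the algorithm of [1] with $m$ iterations per sample and any $\alpha_1,\beta\in(0,1]$, $\alpha_2>0$ and $\gamma\in[0,1/\beta]$, starting from its fixed point for the data of time $0$. Then*

$$
\operatorname{Err}_k\ge10^{-3}(\sigma/m)^{3/4}.
$$

These parameters include all those allowed by Theorem 1 of [1] on this instance, as well as $\gamma=0$. Taking $m=J+1$ gives both methods the same number of steps per sample.

## V. Examples of Motivating Applications

### A. Voltage regulation

Consider photovoltaic inverters with the cost used in [1], which is quadratic in curtailed and reactive power and has an $\ell_1$ term on reactive power. Impose time-varying box limits on each inverter and linearized upper voltage limits at $\ell$ nodes. After rescaling, this is an instance of (P2). If the available powers, loads and sensitivities are Lipschitz in time, Assumption 2 holds with $\sigma$ proportional to the sampling period.

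Suppose that the uncontrolled part of each voltage contains an independent Gaussian offset of variance $\eta^2$. Theorem 1 then bounds the mean distance to the optimal setpoints by a multiple of the sampling period, for small periods, including at times when limits become active or inactive. If full curtailment leaves a voltage margin $\varrho$ as in Corollary 1, the number of nodes enters the bound explicitly only through $\sqrt{\log(2\ell)}$.

### B. A radial feeder

Let $v_i$ be the flow on line $i$ of a path, with quadratic losses and conservation constraints $(v_i-v_{i-1})/2=b_i$. A change in the injections near one end alters the flows at the other end before news of it can arrive. This is the instance used for Theorem 2. On a path with $\ell$ lines, the curvature has order $\ell^2$ and the unavoidable error has order $\ell^2\sigma$.

## VI. Conclusion

For slowly varying strongly convex problems with Gaussian right-hand sides and bounded KKT points, the exact minimizer can be tracked at first order in the mean, without smoothness or rank conditions. Nested dual perturbations attain this rate. When the smooth part of the cost is well conditioned, no local algorithm improves their worst-case bound by more than a constant factor.

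We do not claim optimality in $L$ or among centralized algorithms. The method also evaluates the constraint model at each level. Whether the same rate can be obtained from measurements at a single applied setpoint remains open.

## Appendix

### A. Proof of Theorem 1

For a scale $N\ge N_0$, write

$$
\|(v,\lambda)\|_N^2=\|v\|^2+\|\lambda\|^2/N^2,\qquad q=1-\frac1{4N},\qquad v(\lambda)=\nabla F^*(C^\top\lambda).
$$

For an anchor $a$, the *anchored solution* $z=(u,p)$ is given by

$$
p=\arg\min_{\lambda\in\Lambda}\Big\{d(\lambda)+\frac\gamma2\|\lambda-a\|^2\Big\},\qquad u=v(p).
$$

It exists even if (P2) is infeasible. With $b'=b-\gamma(p-a)$, its optimality conditions are

$$
C^\top p\in\partial F(u),\qquad \langle b'-Cu,\lambda-p\rangle\le0\quad\text{for all }\lambda\in\Lambda .\tag{3}
$$

In particular, step (1) started at $z$ gives $\tilde\lambda=\lambda^+=p$ and $v^+=u$.

**Lemma 1.** *For every $w$, step (1) satisfies $\|w^+-z\|_N\le q\|w-z\|_N$.*

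*Proof.* Let $\lambda'=(1-\beta\gamma)\lambda+\beta\gamma p$. Then

$$
\tilde\lambda=\Pi(\lambda'-\beta(Cv-b')),\qquad \lambda^+=\Pi(\lambda'-\beta(Cv^+-b')).
$$

Optimality of the proximal step, together with convexity and smoothness of $F_1$, gives

$$
F(u)\ge F(v^+)+\Big\langle\frac{v-v^+}{\alpha}+C^\top\tilde\lambda,\ u-v^+\Big\rangle-\frac L2\|v^+-v\|^2 .
$$

Strong convexity gives $F(v^+)\ge F(u)+\langle C^\top p,v^+-u\rangle+\frac12\|v^+-u\|^2$. Adding the two and using (3) at $\tilde\lambda$, we obtain

$$
\frac12\|v^+-u\|^2\le\frac1\alpha\langle v-v^+,v^+-u\rangle+\langle\tilde\lambda-p,Cv^+-b'\rangle+\frac L2\|v^+-v\|^2 .\tag{4}
$$

The two projections and Young's inequality yield

$$
\begin{aligned}
2\beta\langle\lambda^+-p,Cv^+-b'\rangle&\le\|\lambda'-p\|^2-\|\lambda^+-p\|^2-\|\lambda'-\lambda^+\|^2,\\
2\beta\langle\tilde\lambda-\lambda^+,Cv-b'\rangle&\le\|\lambda'-\lambda^+\|^2-\|\tilde\lambda-\lambda^+\|^2,\\
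2\beta\langle\tilde\lambda-\lambda^+,C(v^+-v)\rangle&\le\|\tilde\lambda-\lambda^+\|^2+\beta^2\|v^+-v\|^2 .
\end{aligned}
$$

The left sides sum to $2\beta\langle\tilde\lambda-p,Cv^+-b'\rangle$. Substitution in (4) gives

$$
\Big(1+\frac1\alpha\Big)\|v^+-u\|^2+\frac{\|\lambda^+-p\|^2}{\beta}\le\frac{\|v-u\|^2}{\alpha}+\frac{\|\lambda'-p\|^2}{\beta}-\Big(\frac1\alpha-\beta-L\Big)\|v^+-v\|^2 .
$$

The last bracket is nonnegative because $N\ge\max\{2,L\}$. Also $\lambda'-p=(1-\frac1{2N})(\lambda-p)$. Dividing by $2N$ gives $\|w^+-z\|_N^2\le(1-\frac1{2N})\|w-z\|_N^2$, and $1-\frac1{2N}\le q^2$. ∎

**Lemma 2.** *Fix $N\in\{N_0,\dots,N_J\}$ and an anchor, and let $z^{(j)}$ be the anchored solution for the data of time $j$. Suppose that $\|z^{(k)}\|_N\le2R$. Let $w^{(t)}$ result from $w^{(s)}$ by steps (1) at times $s+1,\dots,t$, where $0\le k-t\le48N$. Then*

$$
\|w^{(t)}-z^{(k)}\|_N\le q^{t-s}\|w^{(s)}-z^{(k)}\|_N+4000N^2\sigma .
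$$

*Proof.* Put $\rho_j=\max\{1,\|z^{(j)}\|_N/R\}$. Apply step (1) with the data of time $j'$ to $z^{(j)}=(u,p)$, and let $\delta=|j-j'|\sigma\rho_j$. Comparing with the step at time $j$, which fixes this point, Assumption 2 gives

$$
\|\tilde\lambda-p\|\le N\delta,\qquad \|v^+-u\|\le\delta+\alpha(2+2N)\delta\le3\delta,\qquad \|\lambda^+-p\|\le\tfrac52N\delta .
$$

The point therefore moves by at most $4\delta$ in $\|\cdot\|_N$. Lemma 1 implies $\|w-z\|_N\le4N\|w-w^+\|_N$ for every $w$, so

$$
\|z^{(j')}-z^{(j)}\|_N\le16N|j-j'|\sigma\rho_j .
$$

In particular, for $j\le k$ we have $\|z^{(j)}-z^{(k)}\|_N\le32N(k-j)\sigma$ and $\rho_j\le2+32N(k-j)\sigma/R$. By Lemma 1 again,

$$
\|w^{(j)}-z^{(j)}\|_N\le q\big(\|w^{(j-1)}-z^{(j-1)}\|_N+16N\sigma\rho_{j-1}\big).
$$

Unroll this over $n=t-s$ steps. The excess of $\|w^{(t)}-z^{(k)}\|_N$ over $q^n\|w^{(s)}-z^{(k)}\|_N$ is at most

$$
32N\sigma\big[48N+q^n(48N+n)\big]+16N\sigma\sum_{m\ge1}q^m\Big(2+\frac{32N(48N+m)\sigma}{R}\Big).
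$$

We have $nq^n\le2N$, $\sum q^m\le4N$ and $\sum mq^m\le16N^2$. The choice of $J$ gives $N^2\sigma/R\le1/80000$. The excess is thus at most $(3136+130)N^2\sigma$. ∎

From now on, $\phi$, $\Lambda^{\rm opt}$ and all anchored solutions refer to the data of time $k$. On $\mathcal E_k$, fix a KKT point with $\|w^{\rm opt}\|\le R$. Set

$$
\Delta_i=4000N_i^2\sigma,\qquad r_i=8N_i\Delta_i,\qquad \varepsilon_i=2^{17}\Delta_i^2,\qquad \kappa_i=r_i^2/\varepsilon_i=2^{-11}N_i^2 .
$$

The choice of $J$ means that

$$
10N_J\Delta_J\le R<80N_J\Delta_J .\tag{5}
$$

Call a level $i<J$ *flat* if some $\lambda\in\mathcal D$ satisfies

$$
\operatorname{dist}(\lambda,\Lambda^{\rm opt})\ge r_i\qquad\text{and}\qquad\phi(\lambda)\le\varepsilon_i .\tag{6}
$$

Let $\kappa_\star$ be the largest $\kappa_i$ over flat levels, or zero if no level is flat.

**Lemma 3.** *Under Assumptions 1–2 and (2), for $k\ge k_0$ and on $\mathcal E_k$,*

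$$
\|v^{(k)}-v^{\rm opt}\|\le c\,\sigma(N_0^2+\kappa_\star).
$$

*Proof.* **Step 1: the posts behind the output.** Let $w_0=(v_0,\lambda_0)$ be the latest post of level $0$, so that $v_0=v^{(k)}$. For $i<J$, let $w_{i+1}=(v_{i+1},\lambda_{i+1})$ be the post from which the run producing $w_i$ started. Let $t_i$ be the time at which $w_i$ was posted.

We have $k-t_0\le16N_0$ and $t_i-t_{i+1}\le16N_i+16N_{i+1}$. By induction, $k-t_i\le48N_i$. Since $k\ge k_0$, all these posts exist and $t_J\ge4N_J\log(R/\sigma)$.

The anchors of these runs are $a_J=0$ and $a_i=\lambda_{i+1}$. Let $z_i=(u_i,p_i)$ be the corresponding anchored solutions, and define

$$
e_i=\|w_i-z_i\|_{N_i},\qquad P_i=2\phi(p_i),\qquad H_i=\frac{\|p_i-a_i\|^2}{N_i^2},\qquad \Psi_i=P_i+4e_i^2 .
$$

**Step 2: inequalities for anchored solutions.** The function $F^*$ is convex with a $1$-Lipschitz gradient. Hence, for all $\lambda$ and $p$,

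$$
\phi(\lambda)\ge\phi(p)+\langle Cv(p)-b,\lambda-p\rangle+\tfrac12\|v(\lambda)-v(p)\|^2 .\tag{7}
$$

Taking $p=\lambda^{\rm opt}$ and $\lambda=p_0$ gives $\|u_0-v^{\rm opt}\|^2\le P_0$. Therefore

$$
\|v^{(k)}-v^{\rm opt}\|\le\sqrt{P_0}+e_0\le\sqrt{5\Psi_0/4}.\tag{8}
$$

Next take $p=p_i$ in (7), let $\lambda$ be the nearest point of $\Lambda^{\rm opt}$, and use (3). This gives

$$
P_i\le\frac{2\sqrt{H_i}}{N_i}\operatorname{dist}(p_i,\Lambda^{\rm opt}).\tag{9}
$$

For any $\lambda\in\Lambda$, (3) and (7) also give

$$
P_i+H_i+\|(v(\lambda),\lambda)-z_i\|_{N_i}^2\le2\phi(\lambda)+\|\lambda-a_i\|^2/N_i^2 .
$$

We apply this with $\lambda=\lambda^{\rm opt}$ and, for $i<J$, with $\lambda=p_{i+1}$. Using $N_{i+1}=2N_i$, we get

$$
P_i+H_i+\|z_i-w^{\rm opt}\|_{N_i}^2\le\|a_i-\lambda^{\rm opt}\|^2/N_i^2,\tag{10}
$$

$$
P_i+H_i+\|u_{i+1}-u_i\|^2+4\|v_{i+1}-u_{i+1}\|^2\le\Psi_{i+1}.\tag{11}
$$

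**Step 3: the recursion.** Suppose that

$$
\|a_i-\lambda^{\rm opt}\|\le2R.\tag{12}
$$

Then (10) gives $p_i\in\mathcal D$ and $\|z_i\|_{N_i}\le2R$, so Lemma 2 applies to level $i$.

For $i=J$, condition (12) holds and $q^{t_J}\le\sigma/R$. Thus

$$
e_J\le2\Delta_J,\qquad \Psi_J\le R^2/N_J^2+16\Delta_J^2 .\tag{13}
$$

For $i<J$, the run starts at $w_{i+1}$, and (11) gives

$$
\|w_{i+1}-z_i\|_{N_i}^2=\|v_{i+1}-u_i\|^2+H_i\le2(\Psi_{i+1}-P_i).
$$

The run has $16N_i$ steps, and $q^{16N_i}\le\exp(-4)<1/32$. Lemma 2 gives $4e_i^2\le(\Psi_{i+1}-P_i)/64+8\Delta_i^2$. Since $P_i\le\Psi_{i+1}$,

$$
\Psi_i\le P_i+\frac{\Psi_{i+1}-P_i}{64}+8\Delta_i^2\le\Psi_{i+1}+8\Delta_i^2 .\tag{14}
$$

We now verify (12) by downward induction. Assume it for all levels $m\ge i$, where $i\ge1$. By (5), (13) and (14), these levels satisfy $\Psi_m\le1.17R^2/N_J^2$, and so $e_m\le0.55R/N_J$. By (10),

$$
\|\lambda_m-\lambda^{\rm opt}\|\le\|a_m-\lambda^{\rm opt}\|+N_me_m .
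$$

Summing, with $N_Je_J\le0.2R$ and $\sum_{m<J}N_m\le N_J$, gives $\|a_{i-1}-\lambda^{\rm opt}\|\le1.75R$. Thus (12) holds at every level, and (14) holds for every $i<J$.

**Step 4: levels that are not flat reduce the error.** By (5) and (13), $\Psi_J\le2^{14}\Delta_J^2$. Suppose that

$$
\Psi_{i+1}\le2^{14}\Delta_{i+1}^2=2^{18}\Delta_i^2\qquad\text{but}\qquad\Psi_i>2^{14}\Delta_i^2 .
$$

Then (14) forces $P_i>2^{13}\Delta_i^2$, while (11) gives $P_i+H_i\le2^{18}\Delta_i^2$. Hence $\phi(p_i)\le\varepsilon_i$, and (9) gives $\operatorname{dist}(p_i,\Lambda^{\rm opt})\ge r_i$. So level $i$ is flat.

Let $i_\star$ be one more than the largest flat index, or zero if no level is flat. By downward induction, $\Psi_{i_\star}\le2^{14}\Delta_{i_\star}^2$. Applying (14) to the remaining levels gives $\Psi_0\le(2^{14}+1)\Delta_{i_\star}^2$. The lemma follows from (8) and $N_{i_\star}^2\le\max\{N_0^2,2^{13}\kappa_\star\}$. ∎

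The next lemma relies on the fact that $\kappa_i$ and $\varepsilon_i/r_i$ both increase with $i$. This allows all levels to be charged to a single measure, so that no logarithm is lost.

**Lemma 4.** *Under Assumption 3, $\kappa_\star$ is bounded on $\mathcal E_k$ by a nonnegative random variable with mean at most $720\,\Gamma_k$.*

*Proof.* **Step 1: normalization.** Let $\bar\lambda$ attain the maximum defining $V(\bar b)$. For $\lambda\in\mathcal D$, define the affine function

$$
l_\lambda(\omega)=\langle\bar b+\eta\omega,\lambda\rangle-F^*(C^\top\lambda)-V(\bar b)-\eta\langle\bar\lambda,\omega\rangle ,
$$

and let $W=\max_{\lambda\in\mathcal D}l_\lambda$. Then $W\ge l_{\bar\lambda}=0$ and

$$
\mathcal J:=\mathbb E\,W(2\xi)=\mathbb E\,V(\bar b+2\eta\xi)-V(\bar b).
$$

For every $\omega$ and every $\lambda\in\mathcal D$,

$$
\langle\nabla l_\lambda,\omega\rangle=l_\lambda(2\omega)-l_\lambda(\omega)\le W(2\omega)+\big(W(\omega)-l_\lambda(\omega)\big).\tag{15}
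$$

On $\mathcal E_k$ we have $W(\xi)-l_\lambda(\xi)=\phi(\lambda)$.

**Step 2: a random measure on the circle.** Let $\zeta$ be an independent copy of $\xi$. For $s\in\mathbb T=\mathbb R/2\pi\mathbb Z$, put

$$
\xi_s=\xi\cos s+\zeta\sin s,\qquad U(s)=W(\xi_s).
$$

For fixed $(\xi,\zeta)$, the function $U$ is a maximum of functions with uniformly bounded second derivatives, so it is semiconvex. Its distributional derivative $U''$ is therefore a measure with nonnegative singular part. At almost every $s$, $U$ has a second-order expansion given by the density of $U''$.

At such a point, an active function $s\mapsto l_\lambda(\xi_s)$ touches $U$ from below. By (15), the density there is at least $-\langle\nabla l_\lambda,\xi_s\rangle\ge-W(2\xi_s)$. Consequently

$$
\nu:=U''+W(2\xi_s)\,ds
$$

is a nonnegative measure with $\nu\ge U''$. Periodicity gives $U''(\mathbb T)=0$, so $\mathbb E\,\nu(\mathbb T)=2\pi\mathcal J$.

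**Step 3: a covering argument.** Let $\theta_i=10\varepsilon_i/(\eta r_i)$. Call a pair $(s,i)$ *heavy* if $\theta_i\le1$ and

$$
\nu\big((s-\theta_i,s+\theta_i)\big)\ge\eta^2\kappa_i\theta_i/80 .
$$

Let $Z(s)$ be the largest $\kappa_i$ for which $(s,i)$ is heavy, or zero if there is none.

Select heavy pairs one at a time. At each stage, take one with the largest index among those whose interval is disjoint from the intervals already selected. The process stops because the lengths are bounded below. The interval of any heavy pair $(s,i)$ meets that of a selected pair $(s',i')$ with $i'\ge i$. Then $|s-s'|<2\theta_{i'}$ and $\kappa_i\le\kappa_{i'}$. Therefore

$$
\int_{\mathbb T}Z(s)\,ds\le\sum_{\text{selected }(s',i')}4\theta_{i'}\kappa_{i'}\le\frac{320}{\eta^2}\,\nu(\mathbb T).
$$

The process $(\xi_s)$ is stationary, so $\mathbb E\,Z(0)\le320\,\mathcal J/\eta^2$.

**Step 4: a flat level is often heavy.** Fix $\xi$ such that $\mathcal E_k$ occurs and some level is flat. Let $i$ be the largest flat index, and let $\lambda$ satisfy (6). We claim that

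$$
\kappa_i\le\frac{40R}{\eta}+\frac{80W(2\xi)}{\eta^2}+2\,\mathbb E[Z(0)\mid\xi].\tag{16}
$$

If $\theta_i>1$, then $\kappa_i=10r_i/(\eta\theta_i)\le40R/\eta$, because $r_i\le\|\lambda-\lambda^{\rm opt}\|\le4R$. We may thus assume that $\theta:=\theta_i\le1$ and $W(2\xi)\le\eta^2\kappa_i/80$.

The Gaussian variable $X=\langle\lambda-\lambda^{\rm opt},\zeta\rangle$ has standard deviation at least $r_i$. This is also true when the noise is on the range of $C$, since in that case $\lambda^{\rm opt}+\ker C^\top\subset\Lambda^{\rm opt}$. Hence $|X|\ge r_i/2$ with conditional probability at least $1/2$.

On this event, bound one of $U(\theta)$ and $U(-\theta)$ from below using $l_\lambda$, and the other using $l_{\lambda^{\rm opt}}$, choosing the order according to the sign of $X$. By (15),

$$
\begin{aligned}
U(\theta)+U(-\theta)-2U(0)&\ge\eta|X|\sin\theta-\varepsilon_i-(1-\cos\theta)\big(2W(2\xi)+\varepsilon_i\big)\\
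&\ge0.42\,\eta r_i\theta-1.5\,\varepsilon_i-\theta^2W(2\xi)\\
&=2.7\,\varepsilon_i-\theta^2W(2\xi)\ \ge\ \theta^2\eta^2\kappa_i/80 .
\end{aligned}
$$

Here we used $\sin\theta\ge0.84\,\theta$ and $\varepsilon_i=\theta^2\eta^2\kappa_i/100$. The left side equals $\int(\theta-|s|)_+\,U''(ds)$, which is at most $\theta\,\nu((-\theta,\theta))$. So $(0,i)$ is heavy and $Z(0)\ge\kappa_i$. This proves (16).

The right side of (16) has mean at most $40R/\eta+720\,\mathcal J/\eta^2\le720\,\Gamma_k$. ∎

Lemmas 3 and 4 give $\operatorname{Err}_k\le c\sigma(N_0^2+\Gamma_k)$. Both $N_0^2$ and $\kappa_\star$ are at most $N_J^2\le(R/\sigma)^{2/3}$, which gives the other bound in Theorem 1. ∎

### B. Proofs of Corollary 1 and Proposition 1

Since $V$ is $3R$-Lipschitz, $\mathcal J\le6R\eta\sqrt\ell$. This gives the first part of Corollary 1.

For the second part, let $e=2\eta\xi$ and let $e'$ be its projection onto $[-\varrho,\varrho]^\ell$. Convexity and the Lipschitz bound give

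$$
V(\bar b+e)-V(\bar b)\le M\|e\|_\infty/\varrho+3R\|e-e'\| .
$$

We have $\mathbb E\|\xi\|_\infty\le\sqrt{2\log(2\ell)}$ and $\mathbb E(|\xi_1|-t)_+^2\le\exp(-t^2/2)$ for $t\ge0$. With $t=\varrho/(2\eta)$, the latter gives $\mathbb E\|e-e'\|^2\le2\eta^2$. Taking expectations proves the bound on $\Gamma_k$.

Under the hypothesis of Proposition 1, (6) implies $r_i^2\le K\varepsilon_i$. Thus $\kappa_\star\le K$, and the proposition follows from Lemma 3. ∎

### C. Proofs of Theorem 2 and Corollary 2

Let $n=\lfloor\sqrt{G/800}\rfloor$, $\ell=4n$ and $\eta=R/G$. Then $n^2\ge G/3200$ and $n\sigma\le\eta$. By (5), $n\le3N_J\le k$.

Take $F_0(v)=\frac12\|v\|^2$ on $\mathbb R^\ell$, $F_1=0$, and the equality constraints $(v_i-v_{i-1})/2=b_i$, with $v_0=0$. Then $\|C\|\le1$ and $v^{\rm opt}_m=2\sum_{i\le m}b_i$. Let $e$ be the unit vector whose first $n$ entries equal $n^{-1/2}$. Consider the two instances

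$$
b_\pm^{(j)}=\eta\xi\pm\sigma\min\{n,(j-k+n)_+\}\,e .
$$

Both satisfy Assumptions 1–3, with $\|\bar b\|=n\sigma\le\eta$.

Put $Q=(CC^\top)^{-1}$. Its trace is $S=2\ell(\ell+1)\le G/20$. We have $\lambda^{\rm opt}=Qb$ and $\|v^{\rm opt}\|\le\|\lambda^{\rm opt}\|$, so

$$
\mathbb E\|w^{\rm opt}\|^2\le4\eta^2S^2\le R^2/100 .
$$

Hence $\mathbb P(\mathcal E_k)\ge0.99$ for each sign. Moreover, $V(b)\le\frac12b^\top Qb$, with equality at $\bar b$ because $\|Q\bar b\|\le R$. Therefore $\Gamma_k\le2S+G\le2G$.

Couple the instances through $\xi$ and the algorithm's random seed. Their data differ only in rows $i\le n$ and at times $j\ge k-n+1$. A variable $v_m$ with $m>3n$ appears only in rows at least $2n+1$ hops from those rows. A local algorithm thus returns the same estimates of these $n$ variables at time $k$ in both instances.

The optimal values of each such variable differ by $4n^{3/2}\sigma$, so the two errors sum to at least $4n^2\sigma$. Both events $\mathcal E_k$ occur with probability at least $0.98$. For one of the signs,

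$$
\operatorname{Err}_k\ge1.96\,n^2\sigma\ge G\sigma/2000 .
$$

This proves Theorem 2.

For Corollary 2, the upper bound is Theorem 1. The lower bound is Theorem 2 with $G=\min\{\Gamma/2,(R/\sigma)^{2/3}\}$, which is at least $800$ by (2). ∎

### D. Proof of Proposition 2

Let $T=\lfloor1/(4\sqrt{m\sigma})\rfloor$ and $h=2T\sigma$. Then $T\le k$, $\frac14\sqrt{\sigma/m}\le h\le\frac18$ and $mTh\le\frac18$. Consider

$$
\min\ \tfrac12x^2+\tfrac12y^2+\tfrac12|y|\quad\text{s.t.}\quad\sqrt h\,x+\tfrac12y=b^{(j)},\qquad b^{(j)}=\xi+\sigma\min\{T,(j-k+T)_+\},
$$

where the quadratic terms form the smooth part. Assumptions 1–3 hold, and $\Gamma_k\le7R=140$. Write $x=\sqrt h\,u$. When $|b|\le h$, the KKT point has $y=0$ and $u=\lambda=b/h$, and its norm is less than $R$.

The event $|\xi|\le h/8$ has probability at least $h/11$. On it, the algorithm rests until time $k-T$ at its fixed point $y=0$, $u=\lambda=\xi/(h+\gamma)$, where $\max\{|u|,|\lambda|\}\le1/8$.

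From a state with $y=0$, put $\tilde\lambda=(1-\beta\gamma)\lambda-\beta(hu-b)$. If $|\tilde\lambda|\le1$, the iteration of [1] gives

$$
y^+=0,\qquad u^+=(1-\alpha_1)u+\alpha_1\tilde\lambda,\qquad \lambda^+=(1-\beta\gamma)\lambda-\beta(hu^+-b).
$$

Throughout, $|b|\le5h/8$. As long as $\max\{|u|,|\lambda|\}\le1/4$, we have $|\tilde\lambda|\le1$, and one iteration increases this maximum by at most $h$. After the $mT$ iterations that end at time $k$, it follows that $|u|\le1/8+mTh\le1/4$.

The optimal value of $u$ at that time is $b^{(k)}/h\ge3/8$, so the error in $x$ is at least $\sqrt h/8$. Therefore

$$
\operatorname{Err}_k\ge h^{3/2}/88\ge10^{-3}(\sigma/m)^{3/4}.\qquad∎
$$
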